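# One Base Is Easy, Two Are Hard: A Dichotomy for Integer Programs Beyond Bounded Treedepth

Claude

*Autonomous unpublished manuscript*

## Abstract

Since 2018 it has been known that integer linear programming (ILP) with small coefficients is strongly polynomial when the primal or dual graph of the constraint matrix has bounded treedepth. The simplest matrices outside this theory are the bidiagonal ones, which have two entries per row. For rows with two entries, feasibility has long been known to be easy when the entries are $\pm1$, and NP-complete when they are unbounded.

We settle the cases in between, and find that the boundary is arithmetic. Call a matrix *single-base* if every row has two nonzero entries and the ratios of these pairs are, up to sign, powers of one integer.

- Feasibility is strongly polynomial for all single-base matrices, whatever their graph. This covers all systems with two variables per inequality and coefficients $\pm1,\pm2$. For every other family of allowed two-sided rows, feasibility is NP-complete.
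- For bidiagonal single-base matrices, optimization is strongly polynomial too, although their Graver bases can have exponential norm. On trees it is NP-hard.
- With coefficients $\pm1,\pm2,\pm3$, feasibility is NP-complete already for bidiagonal matrices. Hence bounded treedepth is the exact condition for tractability on subgraph-closed classes of primal or dual graphs.

## 1 Introduction

We study integer programs with two-sided rows,

$$\min\{\mathbf w\mathbf x \mid \mathbf b^-\le A\mathbf x\le \mathbf b^+,\ \mathbf l\le \mathbf x\le \mathbf u,\ \mathbf x\in\mathbb Z^n\}. \tag{ILP}$$

All data are integral, and any of the bounds may be infinite. One slack variable per row turns (ILP) into standard form.

Koutecký, Levin and Onn [16] proved that (ILP) is strongly fixed-parameter tractable in the largest coefficient $\|A\|_\infty$ and the primal or dual treedepth of $A$. Their method rests on bounding the elements of the Graver basis. They also exhibited a matrix on which such bounds fail: the bidiagonal matrix with entries $2$ and $-1$, whose Graver basis has exponential norm.

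This example raises a basic question. A subgraph-closed class of graphs has unbounded treedepth exactly when it contains all paths. So the reach of the structural theory depends on whether integer programs on a path are hard, and for which coefficients.

A second line of work leads to the same question. With two variables per inequality, feasibility is polynomial for coefficients $\pm1$ [13], and NP-complete for arbitrary coefficients [17]. Large coefficients are usually simulated by small ones through binary expansion, but this needs three variables in a row. For two variables and bounded coefficients, the algorithms we know of are only polynomial in the range $\|\mathbf u-\mathbf l\|_\infty$ [1, 11, 12].

### 1.1 Our Contributions

We use the following terminology. The *type* of a row is the multiset of its nonzero entries. Rows with one entry are bounds, so we assume that all types have at least two entries. For a set $\Gamma$ of types, $\mathrm{ILP}(\Gamma)$ is (ILP) restricted to matrices whose rows have types in $\Gamma$.

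The *ratio* of a type $\{a,a'\}$ with $|a|\ge|a'|$ is $|a/a'|$. A set of types, or a matrix, is *single-base* if all its types have two entries and all its ratios lie in $\{1,\beta,\beta^2,\dots\}$ for one integer $\beta\ge2$.

As in [16, 22], an algorithm is *strongly polynomial* if it performs $\mathrm{poly}(\langle A\rangle)$ arithmetic operations, rounding included, on numbers of polynomial length. Here $\langle A\rangle$ is the encoding length of $A$. For finite $\Gamma$, the number of operations is thus polynomial in the dimensions alone.

**Theorem 1.** *Let $\Gamma$ be any set of types. If $\Gamma$ is single-base, then a strongly polynomial algorithm finds a feasible solution of $\mathrm{ILP}(\Gamma)$ or reports that none exists. Otherwise, feasibility of $\mathrm{ILP}(\Gamma)$ is NP-complete.*

A matrix is *bidiagonal* if its $i$-th row has nonzero entries exactly in columns $i$ and $i+1$. For these matrices we can also handle the objective.

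**Theorem 2.** *(ILP) with a bidiagonal single-base matrix is solvable in strongly polynomial time.*

Integers $p,q\ge2$ are *multiplicatively independent* if $p^i\ne q^j$ for all $i,j\ge1$.

**Theorem 3.** *Suppose that two types in $\Gamma$ have multiplicatively independent integer ratios. Then feasibility of $\mathrm{ILP}(\Gamma)$ is NP-complete for bidiagonal matrices, even if all finite numbers in the input are bounded by a constant. For the types $\{1,-2\}$ and $\{1,-3\}$, the constant is $3$.*

Theorems 2 and 3 classify bidiagonal programs with entries from $\pm S$, for every set $S$ of positive integers containing $1$. They are polynomial if $S$ consists of powers of one integer, and NP-hard otherwise.

Next, Theorem 2 does not extend from paths to trees. We say that an instance lies *on a tree* if its incidence graph is a tree. This graph joins each row to the columns of its nonzero entries.

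**Theorem 4.** *If $\Gamma$ contains a two-entry type of ratio greater than $1$, then optimization in $\mathrm{ILP}(\Gamma)$ is NP-hard on trees. For arbitrary $\Gamma$, optimization is strongly polynomial if every type has the form $\{a,-a\}$, and NP-hard otherwise.*

Finally, the *primal graph* of $A$ joins columns that share a row, and the *dual graph* joins rows that share a column.

**Corollary 5.** *Let $\mathcal G$ be a subgraph-closed class of graphs, and restrict (ILP) to matrices whose primal graph lies in $\mathcal G$. If $\mathcal G$ has bounded treedepth, the problem is strongly fixed-parameter tractable in $\|A\|_\infty$. Otherwise, feasibility is NP-complete for $\|A\|_\infty=3$. The same holds for dual graphs, and the hardness statement also holds for incidence graphs.*

| Two entries per row | Previously | Our result |
|---|---|---|
| One base, feasibility, any graph | polynomial in the range [1, 11] | strongly polynomial (Thm 1) |
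| One base, optimization, path | polynomial in the range [12] | strongly polynomial (Thm 2) |
| One base, optimization, tree | polynomial in the range [12] | NP-hard (Thm 4) |
| Entries $\pm1,\pm2,\pm3$, feasibility | NP-complete for unbounded entries [17] | NP-complete on a path (Thm 3) |

*Table 1: The case of two variables per row.*

### 1.2 Interpretation of Results

First, the treedepth theorems of [16] cannot be extended to any larger subgraph-closed class of primal or dual graphs, unless $\mathsf P=\mathsf{NP}$. Any further tractable class of this kind must restrict the values of the coefficients.

Second, large Graver elements do not imply hardness. Theorem 2 covers the exponential example of [16]. On single-base trees, Theorem 4 and [16, Theorem 1] rule out a polynomial Graver-best oracle unless $\mathsf P=\mathsf{NP}$, yet feasibility remains easy.

Third, the proofs explain where the boundary comes from. With one base, multiplication and division push and pop digits on a stack, and stack computations can be summarized efficiently. With two bases, a divisibility condition can tie a new digit to an old one, so a single bit can be expanded into any prescribed number. The resulting condition is the one in Cobham's theorem on automatic sets [5], although we do not use that theorem.

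### 1.3 Related Work

The closest hardness result is due to Briański, Lassota, Pekárková, Pilipczuk and Reuter [4]. They prove NP-hardness with constant coefficients when the dual graph is a path. This already gives the dual case of Corollary 5 for some constant in place of $3$. Their class allows long rows, and many variables shared by consecutive rows. Bidiagonal matrices are its sparsest members.

NP-hardness is also known for primal treewidth $2$ with $\|A\|_\infty=2$ [8], and for incidence treedepth $5$ with $\|A\|_\infty=1$ [7]. The authors of [7] ask about parameterizing by $\|A\|_\infty$ and the feedback vertex number of the incidence graph. Theorem 3 gives NP-hardness when this number is zero, also in standard form. On the positive side, 4-block programs were recently shown to be fixed-parameter tractable [14, 15]. They have bounded incidence treedepth.

Theorem 1 is a classification by allowed constraints, in the manner of Schaefer [21]. It includes the constraint satisfaction problem over $\mathbb Z$ with relations $x\le y$, $y=x+1$ and $y=2x$. To our knowledge its complexity was open; see the survey [2]. Computing fixed points of bound propagation is NP-hard for general two-variable inequalities [3], and Lemma 9 makes it polynomial for one base. Related divisibility structures occur in mixing sets [6] and in mixed-integer dual network problems [23].

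We borrow three ideas. Splitting a domain and propagating without backtracking comes from 2-SAT [9], and was applied to two-variable inequalities in [1]. Summarizing matched pushes and pops comes from program analysis [20]. Lemma 11 is the standard exchange argument of discrete convex analysis [18].

**Organization.** Section 2 gives the algorithm of Theorem 1. Section 3 treats bidiagonal matrices and proves Theorems 2 and 3. Section 4 completes Theorem 1 and proves Theorem 4 and Corollary 5.

## 2 The Single-base Feasibility Algorithm

### 2.1 Preliminaries

Steps 1 and 4 in the proof of [16, Theorem 1], which rely on [22] and [10], give the following when applied to the standard form of (ILP).

**Proposition 6 ([16]).** *A strongly polynomial algorithm reduces (ILP) to an instance with the same matrix in which $\mathbf w,\mathbf b^\pm,\mathbf l,\mathbf u$ are finite and have encoding length $\mathrm{poly}(\langle A\rangle)$.*

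It therefore suffices to give polynomial-time algorithms for instances with finite data. We also use that feasibility of (ILP) is in NP [19].

**Networks and closures.** A *$\beta$-network* is a digraph on $[N]=\{1,\dots,N\}$ in which each arc carries one of the following nondecreasing maps on $\mathbb Z$:

- a *shift* $t\mapsto t+c$, with $c\in\mathbb Z$;
- a *push* $t\mapsto\beta t$;
- a *pop* $t\mapsto\lceil t/\beta\rceil$.

A vector $\mathbf z\in\mathbb Z^N$ is *closed* if $z_j\ge f(z_i)$ for every arc $(i,j)$ with map $f$. The coordinatewise minimum of closed vectors is closed. So if some closed vector is at least $\mathbf s$, there is a least one, the *closure* of $\mathbf s$.

For a walk $W$ from $i$ to $j$, let $f_W$ be the composition of its maps. Every closed $\mathbf z$ satisfies $z_j\ge f_W(z_i)$.

The *height* along $W$ starts at $0$, rises by one at a push and falls by one at a pop. Call $W$ *high* if its height is never negative, and *level* if it is high and ends at height $0$. For subwalks, height is measured from their own start.

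**Lemma 7 (High $\Rightarrow$ affine).** *If a high walk $W$ ends at height $k$, then $f_W(t)=\beta^kt+c$ for some integer $c$.*

*Proof.* Use induction along $W$. Shifts and pushes preserve this form. A pop occurs only at a height $k\ge1$, and it turns $\beta^kt+c$ into $\beta^{k-1}t+\lceil c/\beta\rceil$. ∎

In particular, a level walk acts as $t\mapsto t+c$. We call $c$ its *weight*.

### 2.2 Computing Closures

Repeatedly applying the arcs can take exponentially many rounds. The next lemma shows that the relevant walks, though long, climb only a little.

**Lemma 8 (Closure exists $\Rightarrow$ shallow walks).** *Let $\mathbf s$ have closure $\mathbf z^*$. For every node $j$ there is a walk $W$, from some node $i$ to $j$, such that $f_W(s_i)=z^*_j$ and the height along $W$ never exceeds an earlier height by $N$ or more.*

*Proof.* For each $j$, take the maximum of $f_W(s_i)$ over all nodes $i$ and walks $W$ from $i$ to $j$. The resulting vector is at most $\mathbf z^*$, at least $\mathbf s$, and closed. So it equals $\mathbf z^*$.

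Fix $j$, and take a shortest walk $W$ attaining $z_j^*$. Let $v_0,v_1,\dots$ be its nodes, and let $t_0=s_{v_0},t_1,\dots$ be the successive values. Then $t_h\le z^*_{v_h}$ for all $h$.

Suppose that $v_h=v_{h'}=v$ with $h<h'$. Then $t_h<t_{h'}$, since otherwise, by monotonicity, we could delete the subwalk between them. This subwalk cannot be high. If it were, its map $F$ would have $F(t)-t$ nondecreasing by Lemma 7. Then $F(t_h)>t_h$ would give $F(z^*_v)>z^*_v$, whereas $\mathbf z^*$ is closed.

Now suppose that the height at some time $\tau$ exceeds an earlier height by at least $N$. For each height from the earlier one to the one at $\tau$, take the last time up to $\tau$ at which it is attained. There are at least $N+1$ such times, so two of them carry the same node. The subwalk between these two is high, a contradiction. ∎

**Lemma 9 (Closures in polynomial time).** *Given $\beta$, a $\beta$-network and $\mathbf s\in\mathbb Z^N$, we can compute the closure of $\mathbf s$, or decide that it does not exist, in polynomial time.*

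*Proof.* **Step 1: Summarizing level walks.** Let $D^h(i,j)$ be the supremum of the weights of level walks from $i$ to $j$ whose height stays at most $h$. The empty walk is allowed, and the value is $-\infty$ if there is no such walk.

Such a walk is a concatenation of shifts and of pieces consisting of a push, a level walk of height at most $h-1$, and a pop. A piece whose inner walk has weight $c$ has weight $\lceil c/\beta\rceil$. So $D^h$ is the longest-walk matrix of the digraph with these arcs:

- all shifts;
- if $h\ge1$, an arc $(i,j)$ of weight $\lceil D^{h-1}(i',j')/\beta\rceil$ for every push $(i,i')$ and pop $(j',j)$ with $D^{h-1}(i',j')$ finite.

We compute $D^0,\dots,D^N$ in turn. If one of these digraphs has a positive cycle, no vector is closed, and we stop. Otherwise the largest absolute value of a finite entry grows by a factor of at most $N$ per stage, so all entries have polynomial length.

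Put $D=D^N$, and define three monotone operators on $\mathbb Z^N$:

$$
\begin{aligned}
S(\mathbf z)_j&=\max_i\,\bigl(z_i+D(i,j)\bigr),\\
\Phi(\mathbf z)_j&=\max\Bigl\{s_j,\ \max_{\text{pops }(i,j)}\lceil S(\mathbf z)_i/\beta\rceil\Bigr\},\\
\Psi(\mathbf z)_j&=\max\Bigl\{z_j,\ \max_{\text{pushes }(i,j)}\beta\,S(\mathbf z)_i\Bigr\}.
\end{aligned}
$$

If $\mathbf s$ has a closure $\mathbf z^*$, each operator maps vectors below $\mathbf z^*$ to vectors below $\mathbf z^*$.

**Step 2: Descending.** Let $R\ge1$ bound the absolute values of the entries of $\mathbf s$ and the finite entries of $D$. The sequence $\mathbf s,\Phi(\mathbf s),\Phi^2(\mathbf s),\dots$ is nondecreasing. Its entries stay at most $R$, since $\lceil 2R/\beta\rceil\le R$. So it reaches a fixed point $\mathbf y\ge\mathbf s$. Moreover,

$$\|\Phi(\mathbf z)-\Phi(\mathbf z')\|_\infty\le\bigl\lceil\|\mathbf z-\mathbf z'\|_\infty/\beta\bigr\rceil .$$

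After $\lceil\log_2 2R\rceil$ iterations the sequence is therefore within distance $1$ of $\mathbf y$. From then on, each iteration that changes the vector brings a further coordinate to its final value. So at most $N$ more iterations give $\mathbf y$.

**Step 3: Ascending.** Compute $\hat{\mathbf z}=S(\Psi^N(\mathbf y))$, which is at least $\mathbf s$ and has polynomial length. We claim that $\hat{\mathbf z}=\mathbf z^*$ whenever the closure $\mathbf z^*$ exists. We already know that $\hat{\mathbf z}\le\mathbf z^*$.

Fix $j$, and take the walk $W$ of Lemma 8. Each of its level subwalks has height less than $N$, so its weight is at most the corresponding entry of $D$. Cut $W$ at the first time it reaches its minimum height.

The first part is a sequence of blocks, each a level walk followed by a pop. Since $\Phi(\mathbf y)=\mathbf y\ge\mathbf s$, induction shows that the value after each block is at most the entry of $\mathbf y$ at the current node.

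The second part is high and ends at a height $k<N$. Cutting it at the last visit to each height gives $k$ blocks, each a level walk followed by a push, and then one more level walk. Hence $z_j^*\le S(\Psi^k(\mathbf y))_j\le\hat z_j$, proving the claim.

If $\hat{\mathbf z}$ is closed, the closure exists and we return $\hat{\mathbf z}$. If it is not closed, the claim shows that there is no closure. ∎

### 2.3 The Algorithm

A *literal* is one of the linear forms $x_j$ and $-x_j$. Let $A$ be single-base. Split each row into two inequalities, divide by the smaller absolute coefficient, and round the right-hand side down. Every inequality then reads

$$a\lambda+a'\mu\le c, \tag{1}$$

where $\lambda,\mu$ are literals, one of $a,a'$ is $1$, and the other is a power of $\beta$.

An integer box gives each literal $\lambda$ a lower bound $\mathrm{lo}(\lambda)$ and an upper bound $\mathrm{hi}(\lambda)=-\mathrm{lo}(-\lambda)$. Call the box *consistent* if every inequality (1) satisfies

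$$a\,\mathrm{lo}(\lambda)+a'\,\mathrm{hi}(\mu)\le c\qquad\text{and}\qquad a\,\mathrm{hi}(\lambda)+a'\,\mathrm{lo}(\mu)\le c. \tag{2}$$

**Lemma 10 (Consistent boxes preserve feasibility).** *If the inequalities (1) have an integer solution, then they have one in every nonempty consistent box.*

*Proof.* Move each coordinate of a solution to the nearest point of its interval in the box, and consider an inequality (1). If neither literal has increased, it still holds. If $\lambda$ has increased, it now equals $\mathrm{lo}(\lambda)$, while $\mu\le\mathrm{hi}(\mu)$, so (2) applies. The case of $\mu$ is symmetric. ∎

*Proof of Theorem 1, algorithmic part.* **Step 1: Reducing the data.** Apply Proposition 6.

**Step 2: Tightening a box.** The first condition in (2) says that

$$\mathrm{lo}(-\mu)\ge\bigl\lceil (a\,\mathrm{lo}(\lambda)-c)/a'\bigr\rceil .$$

The map on the right consists of pushes followed by a shift, or of a shift followed by pops. The second condition is symmetric. Build a $\beta$-network with one node per literal and, for each condition, a path with new inner nodes realizing its map. The network has polynomial size.

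Given a box $B$, let $\mathbf s$ equal $\mathrm{lo}$ on the literals. On the inner nodes of a path, let it equal the successive images of its value at the start of the path. Apply Lemma 9. If the closure exists and its literal entries describe a nonempty box, call this box $\mathrm{tight}(B)$. Otherwise, say that $B$ *fails*.

The box $\mathrm{tight}(B)$ is consistent and contained in $B$. Any solution in $B$ yields a closed vector above $\mathbf s$, by evaluating the literals and taking images along the paths. So a box that contains a solution does not fail.

**Step 3: Halving.** If the initial box fails, report infeasibility. Otherwise tighten it. While the current box has more than one point, split a nontrivial coordinate interval into halves, obtaining boxes $B_1$ and $B_2$. If some $B_i$ does not fail, continue with $\mathrm{tight}(B_i)$. If both fail, report infeasibility.

If the instance is feasible, then by Lemma 10 the current box always contains a solution, so the two halves cannot both fail. After at most $\sum_j\lceil\log_2(u_j-l_j+1)\rceil$ splits, the box is a single point. By consistency, this point is a solution. ∎

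## 3 Bidiagonal ILP

### 3.1 Single-base Bidiagonal ILP is Strongly Polynomial

We use a dynamic program that splits the path at its coarsest variable. The main task is to show that the value function of a subpath, which depends on two large numbers, is determined by polynomially many values.

**Normal form.** Apply Proposition 6. Negate variables along the path so that the two entries of each row have opposite signs. Substituting $y_k=d_kx_k$, for suitable powers $d_k$ of $\beta$, turns every row into bounds on the difference of two consecutive variables. Add a variable fixed to $0$ at each end, with redundant difference bounds and with modulus $\max_k d_k$. After renumbering, scaling and rounding, we have

$$\min\Bigl\{\sum_{k=1}^{n-1}w_ky_k \Bigm| y_k\in d_k\mathbb Z,\ \ l_k\le y_k\le u_k,\ \ c_k^-\le y_k-y_{k-1}\le c_k^+\Bigr\}, \tag{3}$$

where $y_0=y_n=0$, all data are integers, and $l_k,u_k\in d_k\mathbb Z$. From now on we only use that the moduli $d_k$ are totally ordered by divisibility. Let $R$ be a positive multiple of all moduli that bounds all $|l_k|$ and $|u_k|$.

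Replace each $w_k$ by $Kw_k+1$, where $K>n+\sum_k(u_k-l_k)$. Every new optimum is an old optimum. The prefix sums $W_k=w_1+\dots+w_{k-1}$, for $k\in[n]$, are now distinct, because they are distinct modulo $K$.

**Segments.** A *segment* is a pair $i<j$ such that $d_k\le\Delta:=\min\{d_i,d_j\}$ whenever $i<k<j$.

For $\xi,\eta\in\Delta\mathbb Z$, let $V_{ij}(\xi,\eta)$ be the minimum of $\sum_{i<k<j}w_ky_k$ subject to $y_i=\xi$, $y_j=\eta$, rows $i+1,\dots,j$, and the bounds and moduli of the inner variables. The value is $+\infty$ if there is no solution.

We call $\xi$, $\eta$ and $\eta-\xi$ the three *coordinates* of the point $(\xi,\eta)$. We call $(\Delta,0)$, $(0,\Delta)$ and $(\Delta,\Delta)$ the three *directions*. Each direction changes two coordinates and preserves the third.

**Lemma 11 (Convexity).** *For $V=V_{ij}$, every point $\mathbf z$, every direction $\mathbf e$ and every integer $h\ge2$,*

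$$V(\mathbf z+\mathbf e)+V(\mathbf z+(h-1)\mathbf e)\le V(\mathbf z)+V(\mathbf z+h\mathbf e).$$

*Proof.* We may assume that the right side is finite. Let $\mathbf y$ and $\mathbf y'$ be optimal for $\mathbf z$ and $\mathbf z+h\mathbf e$. Take the coordinatewise medians

$$\mathbf y^1=\mathrm{med}(\mathbf y,\mathbf y',\mathbf y+\Delta\mathbf 1),\qquad \mathbf y^2=\mathrm{med}(\mathbf y,\mathbf y',\mathbf y'-\Delta\mathbf 1).$$

Then $\mathbf y^1+\mathbf y^2=\mathbf y+\mathbf y'$. Both vectors lie coordinatewise between $\mathbf y$ and $\mathbf y'$, so they obey the bounds. They obey the moduli, which divide $\Delta$. They obey the rows, since the median is monotone and commutes with adding a constant. Their end values are $\mathbf z+\mathbf e$ and $\mathbf z+(h-1)\mathbf e$. ∎

In particular, on a line in any of the three directions, the points where $V$ is finite are consecutive.

**Critical values.** For $0\le r<s\le n$ and $\theta\in\{-\infty,W_1,\dots,W_n\}$, form the sum over $r<k\le s$ of $c_k^+$ if $W_k>\theta$, and of $c_k^-$ otherwise. Let $T$ be the set of these $O(n^3)$ sums. Let $L$ be the set of all $l_k$ and $u_k$.

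For a given segment, a multiple of $\Delta$ is *critical*

- for $\xi$, if it equals $\pm R$ or lies within $(n+1)\Delta$ of $L-T$;
- for $\eta$, if it equals $\pm R$ or lies within $(n+1)\Delta$ of $L+T$;
- for $\eta-\xi$, if it lies within $(n+1)\Delta$ of $T$.

Each coordinate has $O(n^5)$ critical values, and they can be listed in polynomial time.

**Lemma 12 (Non-critical $\Rightarrow$ affine).** *Suppose that $V(\mathbf z)$ is finite, and that neither coordinate changed by the direction $\mathbf e$ is critical at $\mathbf z$. Then $V(\mathbf z+\mathbf e)+V(\mathbf z-\mathbf e)=2V(\mathbf z)$.*

*Proof.* Let $\mathbf y$ be optimal for $\mathbf z=(\xi,\eta)$, and put $\delta_k=y_k-y_{k-1}$. We use the following terms.

- An inner variable is *pinned* if it is at distance less than $\Delta$ from one of its bounds.
- Row $k$ *can rise* if $\delta_k+\Delta\le c_k^+$, and *can fall* if $\delta_k-\Delta\ge c_k^-$. It is *tight* unless it can do both.
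- A *run* is a pair $r<s$ in $[i,j]$ such that rows $r+1,\dots,s$ are tight and no variable strictly between $r$ and $s$ is pinned.

We claim that for every run, $y_s-y_r$ lies within $n\Delta$ of $T$. Suppose that row $k$ of the run can rise and row $k'$ can fall. Then $k\ne k'$ by tightness. Move the variables between these two rows by $\pm\Delta$, so that $\delta_k$ rises and $\delta_{k'}$ falls. This is feasible, and it changes the cost by $\Delta(W_{k'}-W_k)$. By optimality and distinctness, $W_{k'}>W_k$.

Let $\theta$ be the largest $W_k$ among the rows of the run that can rise, or $-\infty$ if there are none. Rows with $W_k>\theta$ cannot rise, so $\delta_k$ is within $\Delta$ of $c_k^+$. Rows with $W_k\le\theta$ cannot fall, so $\delta_k$ is within $\Delta$ of $c_k^-$. Summing proves the claim.

Let $X_i$ and $X_j$ be the sets of indices joined to $i$ and to $j$, respectively, by consecutive tight rows of the segment. If $X_i$ contains a pinned variable, the first one forms a run with $i$, so $\xi$ is critical. Likewise, if $X_j$ contains a pinned variable, then $\eta$ is critical. If $X_i=X_j$ and this set contains no pinned variable, then $(i,j)$ is a run, so $\eta-\xi$ is critical.

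Let $X$ be $X_i$, $X_j$ or $X_i\cup X_j$, according as $\mathbf e$ is $(\Delta,0)$, $(0,\Delta)$ or $(\Delta,\Delta)$. By the hypothesis, $X$ contains no pinned variable, and it contains exactly those ends that $\mathbf e$ moves. No row with exactly one variable in $X$ is tight. Hence $\mathbf y\pm\Delta\mathbf 1_X$ is feasible for $\mathbf z\pm\mathbf e$, and

$$V(\mathbf z+\mathbf e)+V(\mathbf z-\mathbf e)\le2V(\mathbf z).$$

Lemma 11 gives the reverse inequality. ∎

*Proof of Theorem 2.* A *grid point* of a segment is a point of $(\Delta\mathbb Z)^2\cap[-R,R]^2$ with at least two critical coordinates. Two coordinates determine a point, so there are polynomially many grid points.

**Step 1: Evaluating from the grid.** Suppose that $V_{ij}$ is known on the grid, and let $\mathbf z$ be another point of the square. Choose a direction $\mathbf e$ that changes two non-critical coordinates of $\mathbf z$. Move from $\mathbf z$ along $\mathbf e$ and along $-\mathbf e$ until one of these two coordinates becomes critical. Call the resulting points $\mathbf z^+$ and $\mathbf z^-$. They lie in the square, because $\pm R$ are critical for $\xi$ and $\eta$.

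If $V(\mathbf z)$ is finite, Lemma 12 shows that $V$ is finite and affine from $\mathbf z^-$ to $\mathbf z^+$. If both $V(\mathbf z^\pm)$ are finite, then so is $V(\mathbf z)$, by Lemma 11. Thus $V(\mathbf z)$ is the linear interpolation of $V(\mathbf z^\pm)$, and it is infinite if either of them is.

Both $\mathbf z^\pm$ have more critical coordinates than $\mathbf z$. So at most four grid values determine $V(\mathbf z)$.

**Step 2: Filling the grid.** For $j=i+1$ the function is explicit. Otherwise, choose an inner index $k$ of largest modulus. Then $(i,k)$ and $(k,j)$ are segments, both with $\Delta=d_k$, and

$$V_{ij}(\xi,\eta)=\min_{y\in d_k\mathbb Z\cap[l_k,u_k]}\ V_{ik}(\xi,y)+w_ky+V_{kj}(y,\eta). \tag{4}$$

Call $y$ a *candidate* if $y\in\{l_k,u_k\}$, or if a coordinate of $(\xi,y)$ or $(y,\eta)$ that depends on $y$ is critical for the respective segment. There are polynomially many candidates.

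If the minimum in (4) is finite and a minimizer $y$ is not a candidate, Lemma 12 shows that $y+d_k$ is also a minimizer. So some candidate is a minimizer. By Step 1, we can evaluate (4) in polynomial time from the grids of the two smaller segments.

**Step 3: Recovering a solution.** Splitting $(0,n)$ recursively produces $O(n)$ segments, whose grids we fill bottom-up. Every finite value computed is the cost of a partial solution, and so has polynomial length. The optimum of (3) is $V_{0n}(0,0)$. Choosing minimizers in (4) top-down yields an optimal solution. ∎

### 3.2 Two-base Bidiagonal ILP is NP-hard

Let $p,q$ be the two ratios in Theorem 3. We view a bidiagonal system as a *program*, whose input is its first variable and whose output is its last. For $r\in\{p,q\}$ and an interval $I$, we may pass from $x$ to a new variable $x'$ by either of the rows

$$x'-rx\in I,\qquad rx'-x\in I.$$

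These rows can be brought to the prescribed types by scaling them and negating variables along the path. With $I=\{0\}$, they multiply or divide exactly.

**Choosing two multipliers.** Let $v_\pi$ denote the exponent of a prime $\pi$. Choose a prime divisor $\pi$ of $q$ that minimizes $v_\pi(p)/v_\pi(q)$, and write the minimum as $j/i$ with $i\ge1$. Then $M=p^i/q^j$ is an integer not divisible by $\pi$, and $M\ge2$ by independence.

Since $\pi$ divides $q$ but not $M$, the number $\log M/\log q$ is irrational. So there are positive powers $U$ of $M$ and $V$ of $q$ with

$$V<U<2V,\qquad \pi\nmid U.$$

For $p=3$ and $q=2$, take $U=3$ and $V=2$.

A constant number of rows expresses $Vx'-Ux\in I$. We multiply exactly by $U$, divide once by $q$ with the interval $I$, and then divide exactly by the remaining factors $q$ of $V$.

**Lemma 13 (One bit $\Rightarrow$ any number).** *For $N\ge1$ and an integer $1\le g\le(U/V)^N$, we can construct a program with $O(N)$ rows and constant-size data whose possible outputs on input $x$ are exactly $U^Nx$ and $U^Nx+g$.*

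*Proof.* Put $s_N=g$ and, for $k=N,\dots,1$,

$$s_{k-1}=\lfloor V(s_k-1)/U\rfloor+1,\qquad e_k=Vs_k-Us_{k-1}.$$

Then $0\le s_{k-1}-1\le(V/U)(s_k-1)$, so $s_0=1$. Also

$$V(s_k-1)<Us_{k-1}\le V(s_k-1)+U,$$

so $-V<V-U\le e_k<V$. Let $I_k$ be the interval between $0$ and $e_k$, inclusive. Its integers are distinct modulo $V$.

The program first computes $x_0=V^Nx+\varepsilon$ with $\varepsilon\in\{0,1\}$, by using $I=[0,1]$ in the last multiplication by $q$. It then imposes

$$Vx_k-Ux_{k-1}\in I_k\qquad(k=1,\dots,N).$$

We claim that the only solution for given $x$ and $\varepsilon$ is

$$x_k=U^kV^{N-k}x+\varepsilon s_k .$$

This holds for $k=0$. If it holds for $k-1$, then

$$Vx_k-Ux_{k-1}\equiv-\varepsilon Us_{k-1}\equiv\varepsilon e_k\pmod V.$$

The only integer of $I_k$ in this residue class is $\varepsilon e_k$. This forces the claimed value of $x_k$, which does satisfy the row. For $k=N$ we obtain $U^Nx+\varepsilon g$. ∎

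**Example.** Let $x_0=8x+\varepsilon$. The conditions $2x_1-3x_0\in[0,1]$, $2x_2-3x_1=0$ and $2x_3-3x_2\in[0,1]$ force $x_1=12x+2\varepsilon$, $x_2=18x+3\varepsilon$ and $x_3=27x+5\varepsilon$.

*Proof of Theorem 3.* We reduce from Subset Sum, with positive integers $a_1,\dots,a_k$ and target $t$. Take the least $K$ with $\pi^K>t+\sum_ia_i$, and the least $N$ with $(U/V)^N\ge q^K$. Write $q^K=mm'$, where $m\ge\pi^K$ is a power of $\pi$ and $\pi\nmid m'$.

Since $U$ is invertible modulo $m$, the Chinese remainder theorem gives $g_i\in[1,q^K]$ and $t'\in[0,q^K-1]$ with

$$g_iU^{N(k-i)}\equiv a_i,\quad t'\equiv t\pmod m,\qquad\qquad g_i\equiv t'\equiv0\pmod{m'}.$$

Fix the first variable to $0$, leave all others unbounded, and concatenate the programs of Lemma 13 for $g_1,\dots,g_k$. The possible outputs are

$$X=\sum_{i=1}^k\varepsilon_i\,g_i\,U^{N(k-i)},\qquad \varepsilon_1,\dots,\varepsilon_k\in\{0,1\}.$$

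Append $K$ rows $qx'-x=-\tau$, where $\tau$ runs through the $K$ base-$q$ digits of $t'$, starting from the least significant. They can be satisfied exactly when $X\equiv t'\pmod{q^K}$. This is equivalent to $\sum_i\varepsilon_ia_i\equiv t\pmod m$, and hence, by the size of $m$, to $\sum_i\varepsilon_ia_i=t$.

The system has $O(kK)$ rows and constant-size data. For $p=3$ and $q=2$, all row bounds lie in $\{-1,0,1\}$. ∎

## 4 Row Types and Treedepth

We now transfer hardness to arbitrary types. Since rows are two-sided, a type can simulate any nonzero rational multiple of itself.

**Lemma 14 (One type $\Rightarrow$ differences and moduli).** *Let a two-entry type have ratio $\alpha/\alpha'$ in lowest terms. Using rows of this type and new variables, we can express*

1. *$c^-\le x-x'\le c^+$, by a path of two rows between $x$ and $x'$;*
2. *each of $x\in\alpha^k\mathbb Z$ and $x\in\alpha'^k\mathbb Z$, by a path of $k$ rows attached to $x$.*

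*Proof.* We may use rows $\alpha x+\sigma\alpha'y$ for some fixed $\sigma\in\{1,-1\}$, where $\alpha\ge\alpha'$. For the first claim, impose

$$0\le\alpha x+\sigma\alpha'y\le\alpha'-1,\qquad -\alpha c^+\le\alpha x'+\sigma\alpha'y\le-\alpha c^-+\alpha'-1 .$$

The first row determines $y$, and has some value $r\in[0,\alpha'-1]$. The second row then has value $r-\alpha(x-x')$. Both $r$ and $\alpha'-1-r$ lie in $[0,\alpha-1]$, so the second row holds exactly when $c^-\le x-x'\le c^+$.

For the second claim, the rows $\alpha x_{h-1}+\sigma\alpha'x_h=0$, for $h\in[k]$ and $x_0=x$, have an integer solution exactly when $\alpha'^k$ divides $x$. Exchanging the two entries gives $\alpha^k$. ∎

### 4.1 Feasibility

*Proof of Theorem 1, hardness part.* Suppose that $\Gamma$ is not single-base. There are three cases.

**Case 1: Some type has at least three entries.** Choose three of them, $a_1,a_2,a_3$. We can disable any entry of a row by giving it a variable fixed to $0$. Two of the three entries have the same sign, so we may assume that $a_1,a_2>0$. For variables in $\{0,1\}$, the row

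$$\min\{a_1,a_2\}\le a_1x+a_2x'\le\max\{a_1,a_2\}$$

says that $x'=1-x$. The row

$$a_1x_1+a_2x_2+a_3x_3\ge1+\sum_{h=1}^3\min\{a_h,0\}$$

excludes exactly one point of $\{0,1\}^3$. Together they express every clause on three distinct variables, so 3-SAT reduces to $\mathrm{ILP}(\Gamma)$.

**Case 2: Some ratio is not an integer.** Write it as $p/q$ with coprime $p,q\ge2$. Take the instance of Theorem 3 for the types $\{1,-p\}$ and $\{1,-q\}$.

Substitute $y_i=d_ix_i$, where $d_i=p^{r_i}q^{s_i}$ with polynomially bounded exponents $r_i,s_i\ge0$, so that every row becomes a difference constraint. By coprimality, $y_i\in d_i\mathbb Z$ means that $y_i\in p^{r_i}\mathbb Z$ and $y_i\in q^{s_i}\mathbb Z$. Lemma 14 expresses all these constraints, on a tree.

**Case 3: All types have two entries and integer ratios.** Integers greater than $1$ that are pairwise multiplicatively dependent are all powers of one integer. Since $\Gamma$ is not single-base, two ratios are independent, and Theorem 3 applies. ∎

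### 4.2 Optimization

*Proof of Theorem 4.* Suppose that some ratio exceeds $1$, and let $\beta\ge2$ be its numerator in lowest terms. By Lemma 14, it suffices to prove hardness for difference constraints on a tree, with some variables restricted to multiples of powers of $\beta$. Rational objective coefficients and additive constants are harmless.

**Step 1: Available cost functions.** We show how to add certain functions of a variable $y$ to the objective, by attaching paths to $y$.

Let $m$ be a power of $\beta$, and let $c\in\mathbb Z$. A variable $z\in m\mathbb Z$ with $0\le y+c-z\le m-1$ gives the term $(y+c)\bmod m$, with a coefficient of either sign.

Now let $\mu$ be a power of $\beta$, and put $m=\beta\mu$. Let $\varepsilon_\mu(y)$ be $1$ if the base-$\beta$ digit of $y$ at place $\mu$ is $\beta-1$, and $0$ otherwise. This function is available, because

$$m\,\varepsilon_\mu(y)=\mu+(y\bmod m)-((y+\mu)\bmod m).$$

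For a digit $j$, let $R_{\mu,j}(y)$ be $y\bmod\mu$ if the digit of $y$ at place $\mu$ is $j$, and $0$ otherwise. Put $c=(\beta-1-j)\mu$, and attach variables $v\in\mathbb Z$ and $z\in m\mathbb Z$ with

$$0\le y+c-v\le m-\mu,\qquad 0\le v-z\le\mu-1 .$$

These constraints force $y+c-z=(y+c)\bmod m$. The minimum of $v-z$ is therefore

$$\max\{0,\ ((y+c)\bmod m)-(m-\mu)\}=R_{\mu,j}(y).$$

So $R_{\mu,j}$ is available with a positive coefficient. Since $\sum_jR_{\mu,j}(y)=y\bmod\mu$, it is also available with a negative one. Write $R_\mu=R_{\mu,\beta-1}$.

**Step 2: The reduction.** Take a Subset Sum instance $a_1,\dots,a_k,t$. Let $M$ be the least power of $\beta$ above $t+\sum_ia_i$, and put $\mu_i=M\beta^{i-1}$. Use a path $y_0,\dots,y_k$ with

$$y_0\in M\mathbb Z,\qquad 0\le y_0<M\beta^k,\qquad 0\le\delta_i:=y_i-y_{i-1}\le a_i,$$

and a further variable $z\in M\mathbb Z$ with $y_k-z=t$. The last condition says that $\sum_i\delta_i=t$.

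All the $y_i$ have the same digits at places $M$ and above. So, with $\varepsilon_i=\varepsilon_{\mu_i}(y_0)$, we have

$$R_{\mu_i}(y_i)-R_{\mu_i}(y_{i-1})=\varepsilon_i\delta_i .$$

By Step 1, we can minimize

$$\sum_{i=1}^k\Bigl(\delta_i+a_i\varepsilon_i-2R_{\mu_i}(y_i)+2R_{\mu_i}(y_{i-1})\Bigr)=\sum_{i:\,\varepsilon_i=0}\delta_i+\sum_{i:\,\varepsilon_i=1}(a_i-\delta_i).$$

This is nonnegative, and it vanishes exactly when $\delta_i=\varepsilon_ia_i$ for all $i$. Every 0/1 vector $(\varepsilon_1,\dots,\varepsilon_k)$ arises from some $y_0$. Hence the value $0$ is attained exactly when the Subset Sum instance has a solution.

**Step 3: The remaining types.** A type with three or more entries is hard by Theorem 1. A type $\{a,a\}$ expresses Vertex Cover. If all types have the form $\{a,-a\}$, dividing the rows and rounding their bounds gives a totally unimodular matrix, and Tardos's algorithm [22] applies. ∎

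### 4.3 Treedepth

The *treedepth* of a graph is the least number of levels of a rooted forest on its vertices in which the ends of every edge are an ancestor and a descendant.

*Proof of Corollary 5.* Slack variables leave the dual graph unchanged. They raise the primal treedepth by at most one, since the slack of a row can be placed directly below the deepest variable of that row. So for bounded treedepth, the claim follows from [16, Theorems 5 and 6].

A depth-first search forest shows that a graph of treedepth at least $k$ contains a path on $k$ vertices. Hence a subgraph-closed class of unbounded treedepth contains all paths. The primal, dual and incidence graphs of a bidiagonal matrix are paths, so Theorem 3 applies. ∎

## 5 Outlook

Three questions remain open. First, a single non-integer ratio such as $3/2$ makes feasibility NP-complete on trees, but our reduction for paths needs two integer ratios. What is the complexity of bidiagonal programs in which every row has type $\{2,-3\}$?

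Second, our hardness proofs use two-sided rows. Is there also a dichotomy when each type may be used in only one direction? There are further tractable cases in that setting, such as packing constraints.

Third, the algorithm of Theorem 2 has a large exponent, which we have not tried to reduce. It would be interesting to find a practical version, and to determine the classes of trees to which it extends.
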